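# Sample Size Minus Degrees of Freedom: The Credibility of Source Summary Statistics for Variable Selection with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks how much of a source study survives when only a summary is released. Candidate predictors and errors are independent and Gaussian. For an arbitrary square-integrable background signal, we determine the average Fisher information about a candidate in the best summary that is much shorter than the raw data. It equals the sample size minus the Bayes degrees of freedom of the source's own fit, up to a small change of noise level and a remainder that is small relative to the sample size.

We then treat $s$-sparse regression, with $s$ a power of the dimension $p$ and a growing number of sources, each of size comparable to $s\log(p/s)$. Selection errors are counted on the variables on which the studies agree. A procedure that releases only coefficients and standard errors attains the optimal error exponent locally around every coefficient configuration, up to an arbitrarily small relative change in the source sample sizes. For a common coefficient vector we obtain the exact minimax exponent, allowing unequal sizes. In particular, $K$ sources of size $m$ are worth $Km\exp\{-2s\log(p/s)/m\}$ individual records. The procedure uses best-subset search.

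## 1 Introduction

A published regression summary usually comes with a sample size, and it is natural to read that number as the weight the summary deserves. This reading can fail in high dimensions. To assess one predictor, a source must adjust for the others, and it must do so before seeing what other studies have learned. An analyst with the original records could redo the adjustment. An analyst with a summary may be unable to. The question is how much is lost, and whether a better summary would avoid the loss.

Transfer methods differ in what they require of a source. Trans-Lasso (Li et al. 2022) and CONCERT (Zhang et al. 2024) use source observations or sufficient statistics. TRADER (Lai et al. 2026) uses fitted coefficients. TRACE (Chen et al. 2026) uses fitted coefficients and sets its borrowing precision from the source sample sizes. Its authors identify this calibration as a limitation and suggest standard errors or selected covariance summaries as possible improvements. Their selection theory assumes signals that are detectable at the target's own sample size, so it does not measure what a source contributes.

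We measure that contribution for independent Gaussian candidate predictors, optimizing over all summaries of a given length. There are three main results.

1. **A general law.** A source of size $m$ is worth $m-\mathrm{df}$ observations, where df is its Bayes degrees of freedom for the background signal. Theorem 1 gives this as two finite-sample bounds, which differ by a perturbation of the noise level and an explicit remainder. The background may be sparse, dense or nonlinear.
2. **Credibility at each sparse configuration.** With many sources of size comparable to $s\log(p/s)$, the retained fraction of a source is an explicit function of its ordered coefficients. One summary attains it without knowing those coefficients. No summary within the permitted length does better, apart from an arbitrarily small change in sample sizes (Theorem 3).
3. **The worst case.** In the same regime, for a common coefficient vector, the minimax effective sample size solves a convex program. In general it is not a sum of separate worst-case contributions (Theorem 4).

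Section 2 discusses earlier work. Section 3 gives the model and procedure, Section 4 the theory, and Section 5 the limitations. All proofs are in the Supplementary Material that follows.

## 2 Related Methods and Problems

### 2.1 Individual records and coefficient summaries

In fixed dimension, Lin and Zeng (2010) show that likelihood-based summaries lose no asymptotic efficiency for a common effect when nuisance parameters are study-specific. In sparse regression, averaging debiased estimates attains the pooled rate when local samples are large enough (Lee et al. 2017; Battey et al. 2018). Fonseca and Nadler (2023) recover the support from much shorter messages under stronger signal conditions. Dobriban and Sheng (2021) compute exact efficiency losses for averaged least squares. Rognon-Vael et al. (2025) show how external information can weaken the conditions for selection consistency.

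These results concern particular summaries or selectors. They leave open whether a loss is caused by the method or by the act of summarizing.

### 2.2 Limits on arbitrary summaries

Braverman et al. (2016) show that attaining the pooled rate requires total communication of order $K\min(m,p)$. This is at most a constant number of bits per predictor and source, so it does not constrain an ordinary table of coefficients. Our lower bounds cover messages nearly as long as the source design matrix, and they have sharp constants. Such messages can hold standard errors, many columns of the covariance matrix, or many posterior draws.

Several ingredients come from earlier work.

- Bounding Fisher information by message length follows Barnes et al. (2020). Hadar et al. (2019) give related bounds for correlations.
- Adding a weak Gaussian observation to control a posterior covariance is due to Eldan (2020); see also El Alaoui and Montanari (2022).
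- Lemma 4 extends the conditioning argument behind the all-or-nothing phenomenon of Reeves et al. (2019) to unequal coefficients.
- Fitting a residual without the tested column is the distillation idea of Liu et al. (2022).
- The error exponent $H$ is the known one for a single Gaussian study (Genovese et al. 2012; Butucea et al. 2018).

## 3 Methodology

### 3.1 Model and summaries

Study $0$ is the target, and studies $1,\ldots,K$ are sources. Study $k$ observes
$$
y^{(k)}=X^{(k)}\beta^{(k)}+\varepsilon^{(k)},\qquad X^{(k)}\in\mathbb R^{n_k\times p}.
$$
All design entries and errors are independent $N(0,1)$. The matrix $B=(\beta^{(0)},\ldots,\beta^{(K)})$ has at most $s$ nonzero rows. Write $L=\log(p/s)$.

Let $\mathcal S_0$ be the support of $\beta^{(0)}$. Call a variable *transferable* if its row of $B$ is constant, and let $\mathcal C$ be the set of these variables. It includes all zero rows. The other rows are arbitrary and may contain sign changes or source-only signals. The risk of a selected set $\hat{\mathcal S}$ is
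$$
\mathcal R(\hat{\mathcal S},B)=\mathbb E\,\bigl|(\hat{\mathcal S}\,\triangle\,\mathcal S_0)\cap\mathcal C\bigr|.
$$
When all studies share one coefficient vector, this is the usual Hamming risk.

In a *summary procedure*, each source releases one message $M_k$ taking at most $2^{bp}$ values. Thus $b$ is the number of bits per predictor. The message may be any function of that source's data and of random numbers independent of all data. The target computes $\hat{\mathcal S}$ from the messages and its own records.

### 3.2 Credibility

For a vector $\beta$ and a real $m>0$, put
$$
v(T)=1+\sum_{j\notin T}\beta_j^2,\qquad \Phi_m(T)=\frac m2\log v(T)+L|T|.
$$
Let $T_m$ minimize $\Phi_m$, with ties broken by any fixed rule. Define the *credibility*
$$
c(\beta,m)=1/v(T_m).
$$
The set $T_m$ consists of the largest coefficients, namely those a study of size $m$ can locate. The rest act as noise. Comparison with the full support gives $c(\beta,m)\ge e^{-2sL/m}$.

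For example, suppose $\beta$ has $s$ equal nonzero entries and $\|\beta\|^2=\rho$. Then $c=1/(1+\rho)$ if $\log(1+\rho)<2sL/m$, and $c=1$ if the inequality is reversed. Sources of the same size can therefore differ greatly in credibility.

The function $m\mapsto\min_T\Phi_m(T)$ is concave, has slope $\frac12\log(1/c)$, and rises from $0$ to $L\|\beta\|_0$. Hence $c(\beta,m)$ is nondecreasing in $m$, and
$$
\int_0^\infty\log\frac1{c(\beta,m)}\,dm=2L\|\beta\|_0. \tag{1}
$$
This is an analogue of the area theorems of coding theory (Méasson et al. 2008).

Define the effective sample size
$$
N_\lambda(B)=n_0+\sum_{k=1}^K n_k\,c(\beta^{(k)},\lambda n_k).
$$
The value of interest is $\lambda=1$. Nearby values are needed because $c$ can jump.

### 3.3 Estimation algorithm

Let $P_T$ denote projection onto the design columns in $T$. All sources take part in the following computation. The target's records take part if $n_0\ge\sqrt K\,sL$.

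**Algorithm 1.** The inputs are the sparsity bound $s$ and a threshold $\tau$.

1. For each $j$, study $k$ minimizes
$$
\frac{n_k}2\log\|(I-P_T)y^{(k)}\|^2+(L+\sqrt L)|T| \tag{2}
$$
over sets $T$ with $j\notin T$ and $|T|\le s$. Let $e_{kj}$ be the resulting residual.
2. It computes
$$
z_{kj}=\frac{\langle X_j^{(k)},e_{kj}\rangle}{\|e_{kj}\|},\qquad w_{kj}=\min\Bigl\{n_k,\Bigl\lceil \frac{n_k}{\|e_{kj}\|}\Bigr\rceil\Bigr\}.
$$
A source clips $z_{kj}$ to $[-n_k,n_k]$, rounds it to a multiple of $1/(pK)$, and releases both numbers.
3. The target selects $j$ if $|V_j|>\tau$, where
$$
V_j=\sum_k w_{kj}z_{kj}\Big/\Bigl(\sum_k w_{kj}^2\Bigr)^{1/2}.
$$

The released pair is equivalent to a coefficient estimate $z_{kj}/w_{kj}$ with standard error $1/w_{kj}$. Criterion (2) has the leading form of a spike-and-slab posterior after the coefficients and noise variance are integrated out, as in TRACE.

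## 4 Theoretical Properties

### 4.1 Information in a summary under an arbitrary background

We first consider one source in a more general model. It observes $(A,Z,y)$, where
$$
y=f+Z\gamma+\varepsilon\in\mathbb R^m,\qquad f=F(A,\psi),\qquad \mathbb E\|f\|^2<\infty. \tag{3}
$$
The $m\times q$ candidate matrix $Z$ and the error $\varepsilon$ have independent $N(0,1)$ entries. The background covariates $A$, the random parameter $\psi$ and the function $F$ are arbitrary. The variables $A,\psi,Z,\varepsilon$ are independent. Define
$$
\mathrm{df}(t)=\mathbb E\operatorname{tr}\operatorname{Cov}(f\mid A,\sqrt t f+\varepsilon).
$$
By Tweedie's formula, $\mathrm{df}(1)$ is the expected divergence of the Bayes fit of $f$, which is its degrees of freedom.

The score for $\gamma_j$ at $\gamma=0$ is $Z_j^\top\varepsilon$. The *worth* of a message $M$ is its average Fisher information for a recipient who knows $\psi$:
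$$
\mathcal W(M)=\frac1q\sum_{j=1}^q\mathbb E_{\gamma=0}\bigl\{\mathbb E(Z_j^\top\varepsilon\mid M,\psi)\bigr\}^2.
$$
The raw data have worth $m$.

**Theorem 1.** *In model (3), every message taking at most $2^{bq}$ values satisfies, for every $h>0$,*
$$
\mathcal W(M)\le m-\mathrm{df}(1+h)+\sqrt{2bm/h}.
$$
*If $b\ge\log_2(2m+1)$, some such message satisfies $\mathcal W(M)\ge m-\mathrm{df}(1)-1$.*

Thus, when $b\ll m$, the degrees of freedom spent by the source cannot be recovered, even by a recipient who later learns the background parameter exactly. The perturbation $h$ matters only where df changes abruptly with the noise level. This does not happen for Gaussian backgrounds.

**Corollary 1.** *If $f\mid A\sim N(0,G_A)$ and $b\ge\log_2(2m+1)$, then*
$$
\Bigl|\sup_M\mathcal W(M)-\mathbb E\operatorname{tr}(I+G_A)^{-1}\Bigr|\le3m^{2/3}b^{1/3}.
$$
*The rounded mixed-model scores $Z_j^\top(I+G_A)^{-1}y$ have worth at least $\mathbb E\operatorname{tr}(I+G_A)^{-1}-1$.*

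### 4.2 High-dimensional selection

Now let $p\to\infty$, and let $a=a_p>0$ be the size of the weakest transferable signals.

**Assumption A.**

- (A1) $s=p^{\vartheta+o(1)}$ for some $\vartheta\in(0,1)$.
- (A2) $n_k\asymp sL$ uniformly over $1\le k\le K$, and $K\to\infty$ with $\log K=O(\log p)$.
- (A3) $b/\log p\to\infty$ and $\log(sL/b)\big/(1+K^{-1}\log p)\to\infty$.
- (A4) $a^2\sum_{k=0}^Kn_k\asymp\log p$.

Condition (A2) is the regime in which a source can locate some of its signals but need not locate all. The number of sources may grow arbitrarily slowly, and the target size is unrestricted. The first part of (A3) accommodates Algorithm 1, which uses $O(\log p)$ bits per predictor. The second part holds whenever $b\le s^{1-\eta}$ for a fixed $\eta>0$. If $K\ge\log p$, it holds for every $b=o(sL)$, that is, for any vanishing number of bits per design entry. Condition (A4) places $a$ at the selection boundary of the pooled data and implies $sa^2=O(1/K)$.

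For $r>0$, write
$$
H(r)=\vartheta-\frac{(r-1+\vartheta)_+^2}{4r}.
$$
This function is continuous and nonincreasing, and it is negative exactly when $r>(1+\sqrt\vartheta)^2$.

Fisher information alone does not control selection errors, which are large-deviation events. The next theorem shows that the same effective sample size limits them.

**Theorem 2.** *Suppose Assumption A holds. Let each study follow (3) with $p/2\le q\le p$, its own function $F_k$, and its own independent $(A,Z,\varepsilon)$. The studies share $\psi$ and $\gamma$. Independently of everything else, let each $\gamma_j$ equal $a$ with probability $\pi=p^{\vartheta-1+o(1)}$ and $0$ otherwise. If, for some fixed $h>0$,*
$$
\limsup\frac{a^2}{2\log p}\Bigl[n_0+\sum_{k=1}^K\{n_k-\mathrm{df}_k(1+h)\}\Bigr]\le r,
$$
*then every summary procedure satisfies $\mathbb E|\hat{\mathcal S}\,\triangle\operatorname{supp}\gamma|\ge p^{H(r)+o(1)}$.*

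We return to the sparse model of Section 3.1, where no prior is assumed. A procedure tailored to a single $B$ can have zero risk, so optimality at $B$ must refer to a neighborhood. Put $s'=\lfloor s/\log p\rfloor$. Let $\mathcal U(B)$ contain the matrices with at most $s$ nonzero rows obtained by permuting the rows of $B$ and replacing at most $s'$ zero rows by $(a,\ldots,a)$. Put
$$
\tau_r=\frac{r'+1-\vartheta}{2\sqrt{r'}}\sqrt{2\log p},\qquad r'=r\vee(1-\vartheta).
$$

**Theorem 3.** *Suppose Assumption A holds. Let $B=B_p$ have at most $s$ nonzero rows, and let its nonzero transferable coefficients have magnitude at least $a$.*

*(i) If $\liminf a^2N_\lambda(B)/(2\log p)\ge r$ for some fixed $\lambda\in(0,1)$, then Algorithm 1 with $\tau=\tau_r$ satisfies*
$$
\sup_{B'\in\mathcal U(B)}\mathcal R(\hat{\mathcal S},B')\le p^{H(r)+o(1)}.
$$
*If $r>(1+\sqrt\vartheta)^2$, this supremum also tends to zero with $\tau=\sqrt{2\log p}$.*

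*(ii) If $B$ has at most $s-s'$ nonzero rows and $\limsup a^2N_\lambda(B)/(2\log p)\le r$ for some fixed $\lambda>1$, then every summary procedure satisfies*
$$
\sup_{B'\in\mathcal U(B)}\mathcal R(\hat{\mathcal S},B')\ge p^{H(r)+o(1)}.
$$

The competitor in (ii) may know every coefficient value in $B$, whereas the summaries in (i) use only $s$. Suppose that $N_\lambda/N_1\to1$ when $p\to\infty$ and then $\lambda\to1$. The two bounds then coincide, and source $k$ counts as $n_kc(\beta^{(k)},n_k)$ records.

### 4.3 The minimax price of summaries

Let $\Theta$ be the class in which all studies share one vector $\beta$ with at most $s$ nonzero entries, each of magnitude at least $a$. Define
$$
N_*=n_0+\min\Bigl\{\sum_{k=1}^Kn_ke^{-\ell(n_k)}:\ \ell\ge0\text{ nonincreasing},\ \int_0^\infty\ell(m)\,dm\le2sL\Bigr\}.
$$

**Theorem 4.** *Under Assumption A, if $a^2N_*/(2\log p)\to r$, then*
$$
\inf_{\text{summary procedures}}\ \sup_{B\in\Theta}\mathcal R(\hat{\mathcal S},B)=p^{H(r)+o(1)}.
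$$
*For procedures that see all individual records, the same statement holds with $\sum_{k=0}^Kn_k$ in place of $N_*$.*

**Corollary 2.** *Under the conditions of Theorem 4, the minimax risk of summary procedures tends to $0$ if $r>(1+\sqrt\vartheta)^2$ and to $\infty$ if $r<(1+\sqrt\vartheta)^2$. If all sources have size $m$, then*
$$
N_*=n_0+Km\exp\{-2s\log(p/s)/m\}.
$$

In the worst case, equal sources of size $10sL$, $2sL$ or $sL$ therefore retain about 82%, 37% or 14% of their observations.

Unequal sizes interact, because by (1) a single coefficient vector cannot be least favorable at every sample size. Suppose half of the sources have size $m=2sL$ and half have size $2m$. The program gives $3me^{-1/2}\approx1.82m$ per pair of sources. Adding their separate worst cases would give about $1.58m$.

## 5 Conclusion

For Gaussian candidate predictors, a short summary is worth the source's sample size minus the degrees of freedom of its own fit, in the sense of Theorem 1. In sparse regression under Assumption A, this gives explicit credibility weights, and suitably fitted coefficients with standard errors attain them. Covariance summaries within the length allowed by (A3) cannot improve the minimax exponent.

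Several restrictions remain. Candidate predictors are independent, and the selection theorems need $K\to\infty$. Errors on variables where the studies disagree are not counted, although those variables do affect credibility. Theorem 3 does not determine the risk exactly at a jump of $N_\lambda$. Finally, (2) is a best-subset problem, and we do not know whether a polynomial-time summary attains the same constants.

## Supplementary Material

Throughout, $C$ and $c_0$ denote positive constants that may change between appearances.

### A. Proofs of Theorem 1 and Corollary 1

**Lemma 1.** *In model (3), for each $h>0$ there is $t\in[1,1+h]$ with the following property. Let $y'=\sqrt{t-1}f+\varepsilon'$, with $\varepsilon'$ an independent standard Gaussian vector. Put $\mathcal F=\sigma(A,f+\varepsilon,y')$, $\hat\varepsilon=\mathbb E(\varepsilon\mid\mathcal F)$ and $\Sigma=\operatorname{Cov}(\varepsilon\mid\mathcal F)$. Then*
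$$
\mathbb E\|\hat\varepsilon\|^2\le m-\mathrm{df}(1+h),\qquad\mathbb E\operatorname{tr}\Sigma^2\le m/h.
$$

*Proof.* Let $\Sigma_t$ be the conditional covariance in the definition of $\mathrm{df}(t)$. Independent Gaussian observations of $f$ with precisions $t$ and $\delta$ are equivalent to one with precision $t+\delta$. The best linear update from the second observation has error covariance $\Sigma_t(I+\delta\Sigma_t)^{-1}$. Therefore
$$
\mathrm{df}(t)-\mathrm{df}(t+\delta)\ge\delta\,\mathbb E\operatorname{tr}\{\Sigma_t^2(I+\delta\Sigma_t)^{-1}\}.
$$
So df is nonincreasing, and $-\mathrm{df}'(t)\ge\mathbb E\operatorname{tr}\Sigma_t^2$ almost everywhere. Since $\int_1^{1+h}(-\mathrm{df}')\le\mathrm{df}(1)\le m$, some $t\in[1,1+h]$ has $\mathbb E\operatorname{tr}\Sigma_t^2\le m/h$.

Because $f+\varepsilon$ is $\mathcal F$-measurable, $\Sigma=\operatorname{Cov}(f\mid\mathcal F)$, which has the law of $\Sigma_t$. Finally, $\mathbb E\|\hat\varepsilon\|^2=m-\mathrm{df}(t)$. ∎

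*Upper bound.* Work under $\gamma=0$. Given $\mathcal F$, the pair $(Z,M)$ is independent of $\psi$. Put $\mu_j=\mathbb E(Z_j\mid M,\mathcal F)$ and $J_j=\mathbb E(\mu_j\mu_j^\top\mid\mathcal F)$, so that $0\preceq J_j\preceq I$.

Adding $\mathcal F$ to the conditioning can only increase the information. The conditional score then becomes $\varepsilon^\top\mu_j$, with second moment
$$
\mathbb E\,\hat\varepsilon^\top J_j\hat\varepsilon+\mathbb E\operatorname{tr}(J_j\Sigma)\le m-\mathrm{df}(1+h)+(\mathbb E\operatorname{tr}J_j)^{1/2}(m/h)^{1/2}.
$$
A law with mean $\mu$ has Kullback–Leibler divergence at least $\|\mu\|^2/2$ from the standard Gaussian. Hence
$$
\sum_j\mathbb E\operatorname{tr}J_j\le2I(M;Z\mid\mathcal F)\le2bq.
$$
Averaging over $j$ and applying Jensen's inequality proves the bound.

*Lower bound.* Let $S_j=Z_j^\top\mathbb E(\varepsilon\mid A,y)$. This is the conditional expectation of the score given the source's data. Thus $\mathbb ES_j^2=m-\mathrm{df}(1)$ and $\mathbb ES_j^4\le3m(m+2)\le9m^2$.

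Release the integer $\tilde S_j\in[-m,m]$ nearest to $S_j$. Since $(|x|-m)_+\le x^2/(4m)$,
$$
\mathbb E(S_j-\tilde S_j)^2\le\tfrac14+\tfrac9{16}<1.
$$
The information about $\gamma_j$ is at least $\mathbb E\{\mathbb E(S_j\mid M)\}^2\ge\mathbb ES_j^2-1$. ∎

*Proof of Corollary 1.* Here $\mathrm{df}(t)=\mathbb E\operatorname{tr}\{G_A(I+tG_A)^{-1}\}$ and $\mathbb E(\varepsilon\mid A,y)=(I+G_A)^{-1}y$. Thus $m-\mathrm{df}(1)=\mathbb E\operatorname{tr}(I+G_A)^{-1}$ and $\mathrm{df}(1+h)\ge\mathrm{df}(1)-hm$. Take $h=(b/m)^{1/3}$. ∎

### B. Proof of Theorem 2

#### B.1 Two information inequalities

**Lemma 2.** *Let $M$ be generated from $\zeta$ by a fixed channel, and let $Q_\mu$ be its law when $\zeta\sim N(\mu,1)$. Let $\iota=I(M;\zeta)$ under $\mu=0$. Then*
$$
\mathrm{KL}(Q_\mu\|Q_0)\le\min\{\mu^2/2,\ C\mu^2e^{C\mu^2}\sqrt\iota\}.
$$

*Proof.* The first bound is data processing. For the second, put $R=e^{\mu\zeta-\mu^2/2}$ and $\bar R=\mathbb E_0(R\mid M)$. The divergence is at most
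$$
\mathbb E_0(\bar R-1)^2=\mathbb E_0(\bar R-1)(R-1).
$$
The last integrand has mean zero under the product of the marginals of $M$ and $\zeta$. Its second moment is at most $\|R-1\|_4^4$ under both the joint and the product law. Their densities $p_1,p_2$ satisfy $\int(\sqrt{p_1}-\sqrt{p_2})^2\le\iota$. By Cauchy–Schwarz, the expectation is at most $2\|R-1\|_4^2\sqrt\iota$. Finally, $\|R-1\|_4^2\le C\mu^2e^{C\mu^2}$. ∎

**Lemma 3.** *Let $Y$ be a standard Gaussian vector and $M$ a finite-valued variable. Let $g$ be independent of $(Y,M)$, with $\mathbb Egg^\top\preceq\Lambda I$. For fixed $x$, write $\iota(x)=I(M;x^\top Y)$. Then $\mathbb E\{\|g\|^2\iota(g)\}\le\Lambda I(M;Y)$.*

*Proof.* We use Proposition 3.3 of Carlen and Cordero-Erausquin (2009), written for relative entropy. If $u_i$ are unit vectors and $\sum_ic_iu_iu_i^\top=I$ with $c_i\ge0$, then every random vector $Y'$ satisfies
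$$
\sum_ic_i\,\mathrm{KL}\{u_i^\top Y'\,\|\,N(0,1)\}\le\mathrm{KL}\{Y'\,\|\,N(0,I)\}.
$$
Adding directions extends this to $\sum_ic_iu_iu_i^\top\preceq I$. Apply it to the law of $Y$ given $M$, and average over $M$. This proves the lemma for finitely supported $g$. For general $g$, apply that case to the empirical law of independent copies and use the law of large numbers. ∎

#### B.2 Splitting the signal

Since we bound a Bayes risk, we may take the procedure to be deterministic. Fix $\bar r>r\vee(1-\vartheta)$ and put $t=(\bar r+1-\vartheta)/(2\bar r)\in(0,1)$.

Fix a candidate $j$, and let $W=\operatorname{supp}\gamma\setminus\{j\}$. Define
$$
\xi_k=y^{(k)}-f^{(k)}-a\sum_{l\in W}Z_l^{(k)}=\gamma_jZ_j^{(k)}+\varepsilon^{(k)}.
$$
Under $\gamma_j=0$, apply Lemma 1 to each source with $\xi_k$ as the error. This gives $y_k'$, $\mathcal F_k$, $\hat\xi_k$ and $\Sigma_k$.

For a constant $\Lambda$, let $\Pi_k$ project onto the span of $\hat\xi_k$ and the eigenvectors of $\Sigma_k$ with eigenvalue above $\Lambda$. Put $g_k=(I-\Pi_k)\xi_k$. Since $\operatorname{tr}(\Pi_k\Sigma_k)\le\operatorname{tr}\Sigma_k^2/\Lambda+\Lambda$,
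$$
\mathbb E(g_kg_k^\top\mid\mathcal F_k)\preceq\Lambda I,\qquad
\mathbb E\|\Pi_k\xi_k\|^2\le n_k-\mathrm{df}_k(1+h)+\frac{n_k}{h\Lambda}+\Lambda. \tag{4}
$$
For the target, set $\Pi_0=I$ and $g_0=0$. By (4), (A4) and Markov's inequality, we can fix $\Lambda$ so large that
$$
\Gamma=\Bigl\{a^2\sum_{k=0}^K\|\Pi_k\xi_k\|^2\le2\bar r\log p\Bigr\}
$$
has probability at least a constant $2\eta>0$ for large $p$.

For $u\in[0,1]$ and $i\in\{0,1\}$, define a law $P_{u,i}$. Generate everything except the columns $Z_j^{(k)}$ as under $\gamma_j=0$. Then draw, independently over $k$,
$$
Z_j^{(k)}\sim N\{a(u\Pi_k\xi_k+ig_k),I\}.
$$
The law $P_{0,0}$ is the true law given $\gamma_j=0$. The true law given $\gamma_j=a$ has density
$$
\exp\Bigl\{\frac{a^2}2\sum_k\bigl(\|\xi_k\|^2-\|Z_j^{(k)}\|^2\bigr)\Bigr\}
$$
with respect to $P_{1,1}$. We have $a^2=O(1/s)$ and $a^4\sum_kn_k=O(\log p/s)$. Bernstein's inequality therefore gives, for every event $E$,
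$$
\mathbb P(E\mid\gamma_j=a)\ge e^{-1}\{P_{1,1}(E)-e^{-c_0s/\log p}\}. \tag{5}
$$

Changing $u$ is a conditional Gaussian shift. By Hölder's inequality, for each $\kappa>1$,
$$
P_{u',i}(E)\ge P_{u,i}(E\cap\Gamma)^{\kappa/(\kappa-1)}\,p^{-\kappa(u-u')^2\bar r}. \tag{6}
$$

#### B.3 The messages reveal little about the shift along $g_k$

Give the target $\psi$, $W$, and all the variables $A^{(k)}$, $\xi_k$, $y_k'$, $Z_W^{(k)}$ and $\Pi_kZ_j^{(k)}$, in addition to its own data and the messages. Let $\delta_j$ be $\mathrm{KL}(P_{t,1}\|P_{t,0})$ for this enlarged observation. We claim that
$$
\frac1q\sum_j\delta_j=o(\log p). \tag{7}
$$

The revealed variables other than the messages have the same distribution under both laws. Given them, the messages are independent. For source $k$, the only change is a shift of size $a\|g_k\|$ in $g_k^\top Z_j^{(k)}/\|g_k\|$. Let $\iota_{kj}$ be the mutual information between this variable and $M_k$ without that shift, at the given values of the revealed variables.

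Drop the source index from the data, and define under $P_{0,0}$
$$
I_{kj}=I(M_k;Z_j\mid W,A,y,y',Z_W).
$$
Condition on $(W,A,y,y',Z_W,\Pi_kZ_j)$. Then $g_k$ is independent of the pair $((I-\Pi_k)Z_j,M_k)$ and satisfies the first bound in (4). Lemma 3, applied in the range of $I-\Pi_k$, and the chain rule give
$$
\mathbb E_{0,0}(\|g_k\|^2\iota_{kj})\le\Lambda I_{kj}.
$$

For each fixed support $W$, the columns outside $W$ are independent given $(A,y,y',Z_W)$. Their conditional mutual informations with $M_k$ therefore sum to at most $bp\log2$. Averaging over supports yields, for large $p$,
$$
\sum_jI_{kj}\le\frac{bp\log2}{1-\pi}\le2bq.
$$

Put $\bar\mu^2=a^2\max_{k\ge1}n_k=O(K^{-1}\log p)$. On the event $\|\xi_k\|^2\le2n_k$, use the second bound of Lemma 2. On that event, the likelihood ratio of $\Pi_kZ_j$ between $P_{t,0}$ and $P_{0,0}$ has conditional second moment at most $e^{2\bar\mu^2}$. By Cauchy–Schwarz, the contribution to $\delta_j$ is at most
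$$
Ca^2e^{C\bar\mu^2}\sqrt{n_k\Lambda I_{kj}}.
$$
On the complementary event, the first bound of Lemma 2 contributes $o(a^2n_k)$. Therefore
$$
\frac1q\sum_j\delta_j\le\sum_{k=1}^Ka^2n_k\Bigl\{Ce^{C\bar\mu^2}\sqrt{\Lambda b/n_k}+o(1)\Bigr\}.
$$
Conditions (A3) and (A4) now give (7).

#### B.4 Completion

By (7), at least half of the candidates have $\delta_j=o(\log p)$, uniformly. Fix one, and let $E=\{j\in\hat{\mathcal S}\}$. Under $P_{t,1}$, one of $E\cap\Gamma$ and $E^c\cap\Gamma$ has probability at least $\eta$.

In the first case, data processing gives
$$
P_{t,0}(E\cap\Gamma)\ge\exp\{-(\delta_j+\log2)/\eta\}=p^{-o(1)}.
$$
Then (6), with $\kappa\downarrow1$ slowly, gives $\mathbb P(E\mid\gamma_j=0)\ge p^{-t^2\bar r-o(1)}$.

In the second case, (6) and (5) give $\mathbb P(E^c\mid\gamma_j=a)\ge p^{-(1-t)^2\bar r-o(1)}$.

Our choice of $t$ makes
$$
1-t^2\bar r=\vartheta-(1-t)^2\bar r=H(\bar r).
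$$
Summing the error probabilities over these candidates gives risk at least $p^{H(\bar r)-o(1)}$. Let $\bar r\downarrow r\vee(1-\vartheta)$. ∎

### C. Proof of Theorem 3

#### C.1 The lower bound

Put $G=\lfloor p/(2s)\rfloor$. Give each nonzero row of $B$ its own block of $G$ positions among the first $\lfloor p/2\rfloor$ predictors. Place the row uniformly in its block, independently across rows, and let $\psi$ record these positions. The first $\lfloor p/2\rfloor$ design columns form $A$, and the remaining $q$ columns are the candidates.

**Lemma 4.** *Fix $\lambda>1$ and $h>0$ with $1+2h<\lambda$. For this background, uniformly over the sources,*
$$
n_k-\mathrm{df}_k(1+h)\le n_k\{c(\beta^{(k)},\lambda n_k)+2h+o(1)\}.
$$

*Proof.* Write $m=n_k$ and $\beta=\beta^{(k)}$. Revealing the positions of the rows in $T_{\lambda m}$ can only decrease df. We may therefore keep only the rows in $U_0=\operatorname{supp}\beta\setminus T_{\lambda m}$. Put $\rho=\|\beta_{U_0}\|^2$, so that $c(\beta,\lambda m)=1/(1+\rho)$.

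For $t\in[1,1+2h]$ and $U\subseteq U_0$, let $\nu_U=1/t+\rho-\|\beta_U\|^2$. The inequality $(1/t+x)^{-1}\le t/(1+x)$ for $x\ge0$ and the optimality of $T_{\lambda m}$ give, for large $p$,
$$
\frac m2\log\frac{\nu_\varnothing}{\nu_U}\le\frac{tm}2\log\frac{1+\rho}{1+\rho-\|\beta_U\|^2}\le\frac t\lambda L|U|\le|U|\log G. \tag{8}
$$

Let $Y=f+\varepsilon/\sqrt t$, with density $p_A$ given $A$. Let $\varphi_\nu$ be the $N(0,\nu I)$ density. Then
$$
\mathcal I(t):=I(f;Y\mid A)=\frac m2\log(1+t\rho)-D,\qquad D=\mathbb E\log\frac{p_A(Y)}{\varphi_{\nu_\varnothing}(Y)}\ge0.
$$
The density $p_A$ is an average over placements $\psi'$. A placement agrees with the true one exactly on $U$ with probability at most $G^{-|U|}$. Averaged over the inactive columns, its contribution to $p_A(Y)$ is $\varphi_{\nu_U}(Y_U)$. Here $Y_U\sim N(0,\nu_UI)$ is $Y$ minus the true contribution of the rows in $U$.

Jensen's inequality over the inactive columns and (8) give
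$$
D\le\mathbb E\log\sum_{U\subseteq U_0}\exp\Bigl\{\frac{\|Y\|^2}{2\nu_\varnothing}-\frac{\|Y_U\|^2}{2\nu_U}\Bigr\}\le s\log2+\frac12\mathbb E\max_U\Bigl(m-\frac{\|Y_U\|^2}{\nu_U}\Bigr).
$$
For $x\ge0$ we have $\mathbb Ee^{x(m-\chi_m^2)}\le e^{mx^2}$, so the expected maximum is at most $2\sqrt{ms}$. Thus $D=o(m)$.

The I–MMSE identity of Guo et al. (2005) states that $\mathcal I'(t)=\mathrm{df}(t)/2$. Since df is nonincreasing,
$$
\mathrm{df}(1+h)\ge\frac2h\{\mathcal I(1+2h)-\mathcal I(1+h)\}\ge\frac{m\rho}{1+(1+2h)\rho}-o(m)\ge m\Bigl(\frac\rho{1+\rho}-2h\Bigr)-o(m).\qquad∎
$$

Draw the candidate effects as in Theorem 2, with $\pi=s'/(2q)$. All candidates are transferable. The resulting matrix belongs to $\mathcal U(B)$ except with probability at most $e^{-s'/6}$, and the loss is at most $p$. Lemma 4, (A4) and Theorem 2 give maximal risk at least $p^{H(r+Ch)+o(1)}$. Letting $h\downarrow0$ proves part (ii).

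#### C.2 The fitted residual

**Lemma 5.** *Let $y=X\theta+\xi\in\mathbb R^m$, where $m\ge c_0sL$. Suppose $X$ has at most $p$ columns with independent $N(0,1)$ entries, $\xi\sim N(0,\varsigma^2I)$ is independent of $X$, and $S=\operatorname{supp}\theta$ has size at most $s$. Define $\Phi_m$ using $v(T)=\varsigma^2+\sum_{j\notin T}\theta_j^2$.*

*Let $\hat T$ minimize (2), with $n_k=m$, over sets of size at most $s$. Let $e$ be its residual and $U=\hat T\cap S$. With probability at least $1-Ce^{-s}$,*
$$
\|e\|^2=\{1+o(1)\}mv(U),\qquad\Phi_m(U)\le\min_T\Phi_m(T)+o(m),\qquad\langle\xi,e\rangle=\{1+o(1)\}m\varsigma^2.
$$
*The remainders are uniform in $\theta$, $\varsigma$ and $m$. In particular, $v(U)\le\{1+o(1)\}\varsigma^2e^{2sL/m}$.*

*Proof.* Write $\mathrm{RSS}(T)=\|(I-P_T)y\|^2$. For fixed $U'\subseteq S$, the ratio $\mathrm{RSS}(U')/v(U')$ is $\chi^2_{m-|U'|}$. Since $s=o(m)$, a union bound over at most $2^s$ subsets gives
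$$
\mathrm{RSS}(U')=\{1+o(1)\}mv(U')\quad\text{for all }U'\subseteq S. \tag{9}
$$

Next fix a set $F$ disjoint from $S$, of size $d\ge1$, with $|U'|+d\le s$. By rotational invariance,
$$
Q=\frac{\mathrm{RSS}(U'\cup F)}{\mathrm{RSS}(U')}\sim\operatorname{Beta}(\alpha,d/2),\qquad\alpha=\frac{m-|U'|-d}2.
$$
Consequently
$$
\mathbb EQ^{1-\alpha}=\frac{\Gamma(\alpha+d/2)}{\Gamma(\alpha)\Gamma(1+d/2)}\le(em/d)^{d/2}\le(em/s)^{s/2}.
$$
There are at most $e^{dL+s}$ sets $F$ of size $d$, and $m/(2\alpha-2)=1+O(s/m)$. Markov's inequality and a union bound show that, with probability at least $1-e^{-s}$, all such pairs $(U',F)$ satisfy
$$
\frac m2\log\frac1Q\le dL+Cs\log(m/s).
$$

Apply this with $U'=U$ and $F=\hat T\setminus S$, if the latter is nonempty. Optimality of $\hat T$ makes the left side at least $d(L+\sqrt L)$. Hence $d\sqrt L\le Cs\log(m/s)$, and
$$
\log\frac{\mathrm{RSS}(U)}{\mathrm{RSS}(\hat T)}\le C\sqrt L\,\frac{\log(m/s)}{m/s}=o(1). \tag{10}
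$$
Equations (9) and (10) give the first assertion. Comparing $\hat T$ with every $U'\subseteq S$ gives the second, since $s\sqrt L=o(m)$. Comparison with $S$ gives the bound on $v(U)$.

Finally, put $e_U=(I-P_U)y$. By (10) and Pythagoras, $\|e-e_U\|^2=o(m\varsigma^2)$. The vector $e_U-\xi$ lies in the span of $X_S$ and has norm $O(\varsigma\sqrt m)$. Outside an event of probability $Ce^{-s}$, we have $\|P_S\xi\|^2\le5s\varsigma^2$ and $\|\xi\|^2=\{1+o(1)\}m\varsigma^2$. Thus $\langle\xi,e\rangle=\|\xi\|^2+o(m\varsigma^2)$, as required. ∎

#### C.3 The upper bound

Fix $B'\in\mathcal U(B)$ and a transferable variable $j$ with common coefficient $x$. Put $\varsigma^2=1+x^2$ and $\xi_k=xX_j^{(k)}+\varepsilon^{(k)}$.

Condition on all responses and all columns other than $j$. This fixes the residuals and weights. The columns $X_j^{(k)}$ are then independent, with laws $N(x\xi_k/\varsigma^2,I/\varsigma^2)$. Before clipping and rounding, $V_j$ is therefore conditionally Gaussian with variance at most one. It is exactly $N(0,1)$ if $x=0$. Rounding changes it by at most $1/p$, and clipping occurs with probability at most $Ke^{-c_0s}$.

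Apply Lemma 5 to each participating study, with column $j$ removed. Outside an event of probability $CKe^{-s}$, the conditional mean of every $z_{kj}$ is
$$
\frac{x\langle\xi_k,e_{kj}\rangle}{\varsigma^2\|e_{kj}\|}=\{1+o(1)\}\frac{xn_k}{\|e_{kj}\|}. \tag{11}
$$
By (A1) and (A2), the exceptional probabilities are smaller than any power of $p$.

*Large effects.* Suppose $x^2>1/\log p$. Each mean in (11) has the sign of $x$ and magnitude at least $c_0\sqrt s$. The weights are positive, so the same holds for $V_j$. The miss probability is smaller than any power of $p$.

*Small effects.* Suppose $a^2\le x^2\le1/\log p$. After permuting coordinates, the function $v$ in Lemma 5 differs from that of $\beta^{(k)}$ by at most $s'a^2+x^2=o(1)$. With $m=n_k$, the set $U$ therefore minimizes the criterion $\Phi_m$ of $\beta^{(k)}$ up to $o(m)$. Add the inequalities
$$
\Phi_m(U)\le\Phi_m(T_{\lambda m})+o(m),\qquad\Phi_{\lambda m}(T_{\lambda m})\le\Phi_{\lambda m}(U).
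$$
Since $\lambda<1$, the result is $v(U)\le\{1+o(1)\}v(T_{\lambda m})$. Hence
$$
n_k^2/\|e_{kj}\|^2\ge\{1-o(1)\}\,n_kc(\beta^{(k)},\lambda n_k).
$$
If the target participates, then $sL/n_0\to0$ and Lemma 5 gives $n_0^2/\|e_{0j}\|^2=\{1+o(1)\}n_0$. Otherwise $n_0=o(N_\lambda)$.

Also $w_{kj}=\{1+o(1)\}n_k/\|e_{kj}\|$. By (11), the conditional mean of $V_j$ has magnitude at least
$$
\{1-o(1)\}a\sqrt{N_\lambda(B)}\ge\{1-o(1)\}\sqrt{2r\log p}.
$$

Summing over $j$, the risk is at most
$$
p\,\mathbb P\{|N(0,1)|>\tau-1/p\}+s\exp\Bigl[-\tfrac12\bigl(\{1-o(1)\}\sqrt{2r\log p}-\tau\bigr)_+^2\Bigr],
$$
plus a term smaller than any power of $p$. Substituting $\tau=\tau_r$ or $\tau=\sqrt{2\log p}$ proves part (i). ∎

### D. Proofs of Theorem 4 and Corollary 2

Every feasible $\ell$ satisfies $\ell(n_k)\le2sL/n_k\le C$.

*Upper bound.* Fix $\lambda<1$ and a vector $\beta$ from $\Theta$. By (1), the function $\ell(m)=\lambda\log\{1/c(\beta,\lambda m)\}$ is feasible. Hence $N_\lambda\ge N_*e^{-C(1/\lambda-1)}$, uniformly over $\Theta$. Apply Theorem 3(i) and let $\lambda\uparrow1$.

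*Lower bound.* Fix $\lambda>1$ and an optimal $\ell$. We build a vector whose credibility nearly follows $e^{-\ell}$. Its layered form resembles power allocation in sparse superposition codes (Joseph and Barron 2014).

For $x\ge0$, put
$$
\nu(x)=\max\{n_k:k\ge1,\ \ell(n_k)>\lambda^3x\},
$$
with $\nu(x)=0$ if the set is empty. This function is nonincreasing, and $\int_0^\infty\nu\le2sL/\lambda^3$. Start at $x_0=0$. While $\nu(x_{i-1})>0$, define
$$
x_i=x_{i-1}+\frac{2L}{\lambda^2\nu(x_{i-1})},\qquad\beta_i^2=e^{x_i}-e^{x_{i-1}}.
$$
Suppose this stops after $d$ steps, and set the remaining coefficients to zero.

Each increment is of order $1/s$. Thus $\beta_i^2\ge c_0/s>a^2$ for large $p$. Comparing a Riemann sum with the integral gives
$$
\frac{2Ld}{\lambda^2}=\sum_{i=1}^d\nu(x_{i-1})(x_i-x_{i-1})\le\frac{2sL}{\lambda^3}+O(L).
$$
So $d\le s/\lambda+O(1)\le s-s'$. The matrix $B$ with every column equal to $\beta$ therefore has $\mathcal U(B)\subseteq\Theta$.

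Let $T$ minimize $\Phi_{\lambda n_k}$ for this vector. If $T$ is nonempty, let $i$ be its smallest element. Then $v(T)\ge e^{x_{i-1}}$. Deleting $i$ cannot lower the criterion, so
$$
L\le\frac{\lambda n_k}2\log\Bigl\{1+\frac{\beta_i^2}{v(T)}\Bigr\}\le\frac{\lambda n_k}2(x_i-x_{i-1})=\frac{n_kL}{\lambda\nu(x_{i-1})}.
$$
Thus $\nu(x_{i-1})<n_k$, which forces $\ell(n_k)\le\lambda^3x_{i-1}$. If $T$ is empty, then $v(T)=e^{x_d}$ and $\ell(n_k)\le\lambda^3x_d$.

In both cases $c(\beta,\lambda n_k)\le e^{-\ell(n_k)/\lambda^3}$. Hence $N_\lambda(B)\le N_*e^{C(1-\lambda^{-3})}$. Apply Theorem 3(ii) and let $\lambda\downarrow1$.

*Individual records.* For the upper bound, pool all observations into one study and apply Section C.3 without clipping or rounding. Its size is much larger than $sL$, so its credibility tends to one. For the lower bound, use Section B with zero background, $\pi=s'/(2q)$ and $\Pi_k=I$ for every $k$. Then $P_{t,1}=P_{t,0}$, so no restriction on the observation is needed. Truncate the prior as in Section C.1. ∎

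*Proof of Corollary 2.* The dichotomy follows from the sign of $H(r)$. If all sources have size $m$, feasibility gives $\ell(m)\le2sL/m$. Equality holds for the function that equals $2sL/m$ on $(0,m]$ and zero afterwards. ∎

## References

Barnes, L. P., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21.

Battey, H., Fan, J., Liu, H., Lu, J., and Zhu, Z. (2018). Distributed testing and estimation under sparse high dimensional models. *Ann. Statist.* 46.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*. arXiv:1506.07216.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46.

Carlen, E. A., and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.* 19. Numbering as in arXiv:0710.0870.

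Chen, P., Yang, Y., Klinger, L., and You, C. (2026). TRACE: Adaptive credibility reweighting for robust Bayesian model selection with source summary statistics. arXiv:2611.12352.

Dobriban, E., and Sheng, Y. (2021). Distributed linear regression by averaging. *Ann. Statist.* 49.

El Alaoui, A., and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields* 176.

Fonseca, R., and Nadler, B. (2023). Distributed sparse linear regression under communication constraints. arXiv:2301.04022.

Genovese, C. R., Jin, J., Wasserman, L., and Yao, Z. (2012). A comparison of the lasso and marginal regression. *JMLR* 13.

Guo, D., Shamai, S., and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.

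Hadar, U., Liu, J., Polyanskiy, Y., and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*.

Joseph, A., and Barron, A. R. (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Trans. Inform. Theory* 60.

Lai et al. (2026). The TRADER method, as cited in Chen et al. (2026).

Lee, J. D., Liu, Q., Sun, Y., and Taylor, J. E. (2017). Communication-efficient sparse regression. *JMLR* 18.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *JRSS B* 84.

Lin, D. Y., and Zeng, D. (2010). On the relative efficiency of using summary statistics versus individual-level data in meta-analysis. *Biometrika* 97.

Liu, M., Katsevich, E., Janson, L., and Ramdas, A. (2022). Fast and powerful conditional randomization testing via distillation. *Biometrika* 109.

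Méasson, C., Montanari, A., and Urbanke, R. (2008). Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inform. Theory* 54.

Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.

Rognon-Vael, P., Rossell, D., and Zwiernik, P. (2025). Improving variable selection properties with data integration and transfer learning. arXiv:2502.15584.

Zhang et al. (2024). The CONCERT method, as cited in Chen et al. (2026).
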